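# Identifying Causal Mechanism Shifts without Modeling the Invariant Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data from several environments, one often wants to know which causal mechanisms differ between them. Chen, Bello, Aragam and Ravikumar answered this question when every variable is a nonlinear function of its parents plus Gaussian noise. We show that it is enough to model the mechanisms that shift, and that their noise may come from a nonparametric class restricted only in the tails. The invariant mechanisms may be arbitrary, faithfulness may fail, and the graph may be unidentifiable. Gaussian-like shifts need one further condition. It holds automatically in the model of Chen et al., and a counterexample shows that it cannot be dropped. The main tool is a one-sided bound on the Jacobian of the score that survives marginalization. For heavy-tailed noise with a rational score, such as Student's $t$, we prove that the likelihood ratios between environments alone determine the shifted variables. Finally, we show that no such theorem holds for arbitrary noise.

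## 1 Introduction

A disease, a fault or a change of policy typically alters a few mechanisms of a large system. Finding them should be easier than learning the whole causal graph. In particular, it should not require a correct model for the many mechanisms that stayed the same.

Existing guarantees do not have this property. Methods based on conditional independence assume a form of faithfulness [6, 7]. The iSCAN method of Chen et al. [1] avoids faithfulness, but it requires a nonlinear additive Gaussian equation at every node. Its main theorem says that a common leaf is shifted exactly when the corresponding diagonal entry of the score's Jacobian is nonconstant under the pooled distribution. The method applies this test, deletes the leaf, and repeats. CMSI [2] allows other noise laws and keeps additivity at every node. A single non-additive invariant leaf puts a system outside both models.

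**Example 1.** Let $(X_1,X_2)$ be a centered, correlated, nondegenerate Gaussian pair. In environment $h\in\{1,2\}$, let
$$X_3=(-1)^h\sin X_2+N_3,\qquad X_4=X_1+e^{X_3}N_4,$$
where $N_3$ is a non-Gaussian finite mixture of Gaussians and $N_4$ is Gaussian. The only leaf is not additive, and the edge between $X_1$ and $X_2$ cannot be oriented. Faithfulness fails too, because $X_3$ has the same marginal law in both environments. Theorem 1 nevertheless identifies $X_3$ as the only shifted variable and recovers both of its mechanisms.

**Contributions.**

- We give a leaf criterion for a nonparametric class of noise laws. It involves the mechanism of one node only (Proposition 1).
- We identify the shifted nodes, their mechanisms and their structural changes in a class that contains the model of [1] and allows arbitrary invariant mechanisms (Theorem 1, Corollary 1). To our knowledge, this is the first such result that needs neither faithfulness nor a model for every node.
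- For heavy-tailed noise with a rational score, we identify the shifted nodes from score differences alone (Theorem 2).
- We show that identification fails without our condition on Gaussian-like shifts, and that it fails for arbitrary noise even if every node is additive (Proposition 2). The extension to other noise laws was raised in [1, Section 6.1].

## 2 Preliminaries and Background

Let $G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$. Write $\mathrm{pa}(j)$ for the parents of $j$, and put $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A node is not its own descendant. The word "last" refers to a fixed topological order of $G$. The score of a density is the gradient of its logarithm, and $\partial_j$ means $\partial/\partial x_j$.

### 2.1 Data from multiple environments

**Definition 1 (Model and shifted nodes).** A *model* consists of a DAG $G$ and Markov kernels $K_j^h$, for $j\in[d]$ and $h\in[H]$, such that each law
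$$P^h(dx)=\prod_{j=1}^d K_j^h(dx_j\mid x_{\mathrm{pa}(j)})$$
gives positive mass to every nonempty open subset of $\mathbb R^d$. A node $j$ is *invariant* if $K_j^h$ does not depend on $h$, and *shifted* otherwise. The set of shifted nodes is denoted by $S$.

A kernel may ignore some of its arguments, so edges may disappear in some environments.

**Definition 2 (Nonlinear additive node).** A node $j$ is *nonlinear additive* if each $K_j^h$ has a density
$$p_j^h(x)=\varphi_j^h\big(x_j-f_j^h(x_{\mathrm{pa}(j)})\big),$$
where $f_j^h$ and $\varphi_j^h>0$ are $C^2$, and if for every $i\in\mathrm{pa}(j)$ there is an $h$ with $\partial_i^2f_j^h\not\equiv0$. The noise scores are $\psi_j^h=(\log\varphi_j^h)'$.

Shifted nodes will always be nonlinear additive. For $j\in S$, define the vector $\ell_j=(\log p_j^h-\log p_j^1)_{h\in[H]}$. Invariant kernels cancel from likelihood ratios, so
$$L:=\Big(\log\frac{dP^h}{dP^1}\Big)_{h\in[H]}=\sum_{j\in S}\ell_j. \tag{1}$$
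The right side is $C^2$, however rough the invariant kernels are. By full support it is the only continuous version of $L$, so the laws determine it.

Fix positive weights $w_h$ with sum one, and let $Q=\sum_hw_hP^h$ be the pooled law. The posterior probability of environment $h$ is $\gamma_h=w_he^{L^h}/\sum_{h'}w_{h'}e^{L^{h'}}$. Put
$$\Gamma_j=\sum_h\gamma_h\,(\partial_j\log\gamma_h)^2 .$$
If $P^h$ and $Q$ have positive $C^2$ densities with scores $s^h$ and $s$, then differentiating $s_j=\sum_h\gamma_hs_j^h$ gives
$$\Gamma_j=\partial_js_j-\sum_h\gamma_h\,\partial_js_j^h .$$
Thus $\Gamma_j$ is the part of the pooled Jacobian that pooling creates. This term appears in the proof of [1, Theorem 1].

**Problem setting.** Recover $S$ and the kernels $K_j^h$, $j\in S$, from $P^1,\dots,P^H$, with no knowledge of $G$.

### 2.2 Related Work

The closest works are iSCAN [1] and CMSI [2], discussed above. Their predecessors [3, 4] treat linear models. FANS [5] separates function shifts from noise shifts in non-additive models, using the dependence between a node's parents and its residual. Our question is whether shifts can be located when the parents are unknown and possibly unidentifiable.

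**Several environments.** Unknown intervention targets can be found by conditional invariance tests under faithfulness conditions [6, 7]. Montagna and Locatello [8] identify the whole graph of an invertible model from three environments. They assume faithfulness, fixed structural functions, and changes in every noise term.

**Leaf criteria.** Rolland et al. [9] characterize the leaves of a nonlinear Gaussian model by constancy of $\partial_js_j$. Criteria for other noise laws appear in [10, 11], again with all nodes additive. Reading parents from off-diagonal entries of the Jacobian is an idea from [9, 12].

**Score differences.** Kulinski et al. [13] compare scores coordinate by coordinate to localize feature shifts. Varıcı et al. [14] show that a single intervention changes the score only at the target and its parents, and give conditions under which all these coordinates change. Our Lemmas 1 and 2 are second-order versions of that idea for simultaneous shifts, whose contributions can cancel.

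## 3 Identifying Causal Mechanism Shifts via a One-Sided Score Bound

The noise assumption of [1] is that $\psi'$ is constant. We replace it by an inequality.

**Definition 3 (Regular node).** A noise score $\psi$ is *admissible* if it maps $\mathbb R$ onto $\mathbb R$ and $\psi'+\varepsilon|\psi|$ is bounded below for every $\varepsilon>0$. A node is *regular* if it is nonlinear additive with admissible noise scores.

Admissibility holds whenever $|\psi(t)|\to\infty$ and $\psi'(t)/\psi(t)\to0$ as $|t|\to\infty$. This covers Gaussians, finite Gaussian mixtures, and densities of the form $e^{-\text{polynomial}}$. It also covers every positive $C^2$ density that is proportional to $e^{-|t|^\beta}$, $\beta>1$, outside a compact set.

**Definition 4 (Quadratic and transparent shifts).** A shifted node $j$ is *quadratic* if $\partial_j\ell_j$ is affine in $x_j$ for all $x_{-j}$ in some nonempty open set. It is *transparent* if $\partial_i\partial_j\ell_j\not\equiv0$ for every $i\in\mathrm{pa}(j)$.

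**Assumption 1.** Every shifted node is regular.

**Assumption 2.** Every descendant of a quadratic shifted node is regular.

In the model of [1], take $G$ to be the union of the environment graphs. Then all nodes are regular, so both assumptions hold. If no shift is quadratic, the assumptions say nothing about the invariant nodes.

**Remark 1 (Which shifts are quadratic).** Gaussian shifts are quadratic. With variances $\sigma_h^2$, such a shift is transparent exactly when each parent enters some difference $f_j^h/\sigma_h^2-f_j^1/\sigma_1^2$.

Now suppose that $j$ has the same noise law in every environment, and that the functions $f_j^h$ do not all coincide on any nonempty open set. Then $j$ is not quadratic unless $\psi'$ is constant or periodic. Indeed, if $\psi(\cdot+c)-\psi$ is affine for some $c\ne0$, then $\psi'$ is a linear function plus a periodic one. Integrability of the density forces the slope to be zero.

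The next definition replaces the zero-variance test of [9]. We state it in weak form, so that it applies to laws without a density.

**Definition 5 (Tame node).** Let $j\in T\subseteq[d]$. We call $j$ *tame in $T$* if for every $h$ and every $\varepsilon>0$ there is a constant $C$ with the following property. Under $P^h$, the conditional law $m$ of $X_j$ given $X_{T\setminus j}$ almost surely satisfies
$$\int\big[g''+2ag'+(a^2+\varepsilon|a|+C)\,g\big]\,dm\ge0\quad\text{for all }a\in\mathbb R,\ 0\le g\in C_c^\infty(\mathbb R). \tag{2}$$

If $m$ has density $e^v$ with $v\in C^2$, integration by parts turns (2) into
$$v''+(v'-a)^2+\varepsilon|a|+C\ge0\quad\text{for all }a.$$
The minimum of $(v'-a)^2+\varepsilon|a|$ over $a$ lies between $\varepsilon|v'|-\varepsilon^2/4$ and $\varepsilon|v'|$. Hence, when the marginals on $T$ have positive $C^2$ densities with scores $s^h$, tameness means that
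$$\partial_js_j^h+\varepsilon|s_j^h|\ \text{ is bounded below for all }h\text{ and all }\varepsilon>0. \tag{3}$$

**Proposition 1.** *In any model, let $k$ be regular and let $\mathrm{fa}(k)\subseteq T$.*

*(a) If $T$ contains no descendant of $k$, then $k$ is tame in $T$.*

*(b) No parent of $k$ is tame in $T$.*

Algorithm 1 uses this test to find a shifted node with no remaining shifted child. It recovers that node's mechanisms and subtracts its term from (1). When no node is tame, it discards the variables that are absent from the remaining terms.

**Algorithm 1** (Removing shifted mechanisms from the likelihood ratio).

*Input:* $P^1,\dots,P^H$. *Output:* a set $\widehat S$ and densities $\hat p_j^h$ for $j\in\widehat S$.

Set $\widehat S=\emptyset$, $T=[d]$ and $R=L$. While $R\not\equiv0$, do the following.

1. If no node is tame in $T$, replace $T$ by $\{i:\partial_iR\not\equiv0\}$.
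2. Let $j$ be the smallest node that is tame in $T$. If $\partial_jR\equiv0$, go to step 6.
3. Set $U=\{i\ne j:\partial_i\partial_jR\not\equiv0\}$.
4. If $\partial_jR$ is affine in $x_j$ for all $x_{-j}$ in some nonempty open set, reset $U=T\setminus\{j\}$.
5. For each $h$, let $\hat p_j^h$ be the continuous conditional density of $X_j$ given $X_U$ under $P^h$, and subtract $\log(\hat p_j^h/\hat p_j^1)$ from $R^h$. Add $j$ to $\widehat S$.
6. Remove $j$ from $T$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $j$ has no shifted child, and in particular if $j$ is tame in $[d]$, then $j$ is shifted if and only if $\mathbb E_Q\Gamma_j>0$.*

*(ii) If $j$ has shifted children and all of them are transparent, then $\mathbb E_Q\Gamma_j>0$. Every non-quadratic shifted node is transparent.*

*(iii) Under Assumption 2, Algorithm 1 stops within $d$ iterations, with $\widehat S=S$ and $\hat p_j^h=p_j^h$ for all $j\in S$ and $h\in[H]$. Hence two models that satisfy Assumptions 1 and 2 and have the same laws have the same shifted nodes and the same shifted mechanisms, whatever their graphs.*

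*(iv) Statement (iii) remains true if Assumption 2 is replaced by transparency of all shifted nodes and step 4 is omitted.*

Parts (i) and (ii) take the place of the two parts of [1, Theorem 1]. The statistic has to change, because $\partial_js_j$ is already nonconstant at an invariant additive leaf with non-Gaussian noise. Part (iii) contains the identification result of [1]. In that model the tame nodes are the leaves, and Algorithm 1 deletes leaves as iSCAN does. Part (iv) allows transparent Gaussian shifts to have arbitrary descendants.

**Remark 2 (Hidden variables).** Let $D$ consist of the quadratic shifted nodes and their descendants. Part (iii) still applies if some nodes outside $\bigcup_{k\in S\cup D}\mathrm{fa}(k)$ are unobserved.

To see this, choose a topological order that lists $D$ at the end, and take an observed $i\notin S\cup D$. The likelihood ratio of the initial segment ending at $i$ depends only on observed variables that precede $i$. So the law of $X_i$ given those variables is invariant, and we may take them as its parents. Nodes of $S\cup D$ keep their kernels. The resulting model on the observed variables satisfies both assumptions.

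### 3.1 Heavy-tailed noise

Admissible scores are unbounded, which excludes Student's $t$. For such laws a different argument identifies the shifts from less information.

**Theorem 2.** *Consider models in which every shifted node is nonlinear additive and non-quadratic, with noise scores that are rational functions vanishing at infinity. Two such models with the same $\nabla L$ have the same set $S$ and the same parent sets $\mathrm{pa}(j)$, $j\in S$.*

The class includes the Student, Cauchy and Pearson type IV laws, with unknown parameters that may vary across nodes and environments. Here "non-quadratic" says only that the mechanisms of a shifted node do not all agree on a nonempty open set of parent values.

Reweighting all environments by one positive selection function changes $L$ by a constant vector. Theorem 2 therefore holds under any such selection bias.

## 4 On Identifying Structural Differences

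Let $\mathrm{pa}^h(j)$ be the set of coordinates on which $f_j^h$ depends. Following [1], call an edge $i\to j$ *structurally shifted* if $i\in\mathrm{pa}^h(j)$ for some but not all $h$.

**Corollary 1.** *Under the hypotheses of Theorem 1(iii), or those of Theorem 1(iv), the structurally shifted edges are identifiable.*

*Proof.* Such edges end in $S$. Distinct translates of a density are distinct, so $\mathrm{pa}^h(j)$ is the set of $i\ne j$ on which $p_j^h$ depends. The theorem recovers $p_j^h$. ∎

Unlike [1, Theorem 2], this needs no topological order. Example 1 shows that none may be identifiable.

## 5 Counterexamples

**Proposition 2.** *Each of the following classes contains two models with the same laws $P^1,P^2$ and different shifted sets.*

*(a) Models that satisfy Assumption 1 with Gaussian noise at the shifted nodes.*

*(b) Models in which all nodes are nonlinear additive, all noise scores have bounded derivatives, and no shift is quadratic.*

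Thus Assumption 2 cannot be dropped from Theorem 1(iii), and neither can the requirement that the scores map onto $\mathbb R$.

*Proof.* (a) Let $N$ be standard Gaussian. In environment 1, take $X_1\sim\mathcal N(0,1)$ and $X_2=X_1^2+N$. In environment 2, take $X_1\sim\mathcal N(0,2)$ and $X_2=X_1^2+\frac14+N$. Up to a constant, the log-likelihood ratio is
$$\tfrac14x_1^2+\tfrac14(x_2-x_1^2)=\tfrac14x_2 .$$
So the conditional law $K$ of $X_1$ given $X_2$ is the same in both environments. Add an invariant node $X_3\sim K(\cdot\mid X_2)$. The chain $1\to2\to3$ has shifted set $\{1,2\}$. Both joint laws are symmetric in $X_1$ and $X_3$, so they also arise from the chain $3\to2\to1$, with shifted set $\{2,3\}$.

(b) For $h\in\{1,2\}$, consider the density
$$\frac{2h\,e^{x_1+x_2}}{(1+e^{x_1}+he^{x_2})^3}.$$
Let $Z$ be standard logistic, and let $N$ be independent of $Z$ with density $2e^t/(1+e^t)^3$. Integrating out $x_2$ gives the representation
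$$X_1=Z,\qquad X_2=\log(1+e^{X_1})-\log h+N,$$
with shifted set $\{2\}$. Integrating out $x_1$ gives
$$X_2=Z-\log h,\qquad X_1=\log(1+he^{X_2})+N,$$
with shifted set $\{1,2\}$. The noise scores are $1-ce^t/(1+e^t)$ with $c\in\{2,3\}$. Their derivatives are bounded and not periodic, so no shift is quadratic by Remark 1. ∎

The law in (b) is a reflected and translated bivariate logistic distribution of Gumbel [15]. That nonlinear additive models can be reversible is known [16]. The example shows that reversal can change the shifted set. Any guarantee for arbitrary noise therefore needs a condition beyond nonlinearity, such as that of [17].

## 6 Conclusion

Shifted mechanisms can be identified under assumptions on those mechanisms alone, even when the causal order cannot. Two facts make this possible. Invariant kernels cancel from likelihood ratios, and a lower bound on the score's Jacobian is preserved when variables are integrated out.

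### 6.1 Limitations and future work

*Estimation.* Our results concern population laws. Tameness is a property of the tails, and a test with error guarantees would need quantitative assumptions. We give no sample bounds or experiments.

*Other noise laws.* Laplace and Gumbel noise are covered by neither theorem. Nor are models that mix the noise classes of Theorems 1 and 2 among their shifted nodes. By Proposition 2(b), a general result for exponential tails must exclude some nonlinear mechanisms.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

**Part (a).** By the local Markov property, the conditional density of $X_k$ given $X_{T\setminus k}$ is a translate of $\varphi_k^h$. Admissibility and the computation leading to (3) give (2), with a constant that does not depend on the translation.

**Part (b).** Suppose that $j\in\mathrm{pa}(k)$ is tame in $T$.

*Step 1: marginalization.* The conditional law of $X_j$ given $X_{\mathrm{fa}(k)\setminus j}$ is almost surely a mixture of its conditional laws given $X_{T\setminus j}$. The inequalities (2) are linear in $m$, so $j$ is tame in $\mathrm{fa}(k)$.

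*Step 2: fixing the other parents.* Choose $h$ with $\partial_j^2f_k^h\not\equiv0$, and work under $P^h$. Write $\varphi=\varphi_k^h$, $\psi=\psi_k^h$ and $Z=X_{\mathrm{pa}(k)\setminus j}$. Let $\mu_z$ be the law of $X_j$ given $Z=z$. Given $Z=z$, the variable $X_k$ has a positive density. Given also $X_k=y$, the law of $X_j$ is proportional to
$$m_y(dt)=e^{u_y(t)}\mu_z(dt),\qquad u_y(t)=\log\varphi(y-f(t)),\qquad f(t)=f_k^h(t,z).$$
By full support, $\partial_j^2f_k^h(X_j,Z)\ne0$ with positive probability. By Fubini's theorem we can therefore fix $z$ with two properties:

- $\mu_z\{f''\ne0\}>0$;
- for each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, the measure $m_y$ satisfies (2) with a constant $C_\varepsilon$ for Lebesgue almost every $y$.

The integral in (2) is continuous in $y$, so the second property holds for every $y$.

*Step 3: a pointwise inequality.* Inequality (2) says that the distribution
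$$m_y''-2am_y'+(a^2+\varepsilon|a|+C_\varepsilon)\,m_y \tag{4}$$
is nonnegative. It is therefore a locally finite measure. Taking $a=0$ shows that $m_y''$ is locally a finite signed measure. So $m_y$ has a locally Lipschitz density whose derivative has locally bounded variation. Since $e^{-u_y}$ is $C^2$, the measure $\mu_z$ has a density $r$ of the same kind.

Let $r''$ denote the density of the absolutely continuous part of the second derivative of $r$. The absolutely continuous part of (4) is nonnegative. By the product rule, for almost every $t$,
$$r''+2(u_y'-a)r'+\big[u_y''+(u_y'-a)^2+\varepsilon|a|+C_\varepsilon\big]r\ge0 . \tag{5}$$
Outside a single null set of $t$, this holds for all rational $(y,a)$ and all our values of $\varepsilon$. By continuity it then holds for all real $(y,a)$.

Choose $t_0$ outside this null set with $r(t_0)>0$ and $f''(t_0)\ne0$. Put $a=u_y'(t_0)$ and $n=y-f(t_0)$ in (5). It follows that, for each of our values of $\varepsilon$,
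$$f'(t_0)^2\psi'(n)-f''(t_0)\psi(n)+\varepsilon|f'(t_0)|\,|\psi(n)| \tag{6}$$
is bounded below over $n\in\mathbb R$.

*Step 4: contradiction.* For every $b\ne0$ there is an $n$ with $\psi(n)=b$ and $\psi'(n)\le0$. If $b>0$, start at a point where $\psi>b$. Since $\varphi$ is integrable, $\psi$ is negative somewhere to the right of that point. Take the first point to the right at which $\psi=b$. If $b<0$, start where $\psi<b$ and move left.

Fix $\varepsilon$ with $\varepsilon|f'(t_0)|\le|f''(t_0)|/2$, and let $b$ have the sign of $f''(t_0)$. At the corresponding $n$, expression (6) is at most $-|f''(t_0)|\,|b|/2$. Letting $|b|\to\infty$ contradicts Step 3. ∎

### A.2 Proof of Theorem 1

Two lemmas describe the derivatives of (1). In both, the shifted nodes are nonlinear additive.

**Lemma 1.** *Let $S_0\subseteq S$, $F=\sum_{k\in S_0}\ell_k$ and $i\in[d]$.*

*(a) Suppose $i$ has no child in $S_0$. Then $\partial_iF=\partial_i\ell_i\not\equiv0$ if $i\in S_0$, and $\partial_iF\equiv0$ otherwise.*

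*(b) If $k$ is the last child of $i$ in $S_0$, then $\partial_k\partial_iF=\partial_k\partial_i\ell_k$.*

*(c) If all nodes of $S_0$ are transparent, then $\{i:\partial_iF\not\equiv0\}=\bigcup_{k\in S_0}\mathrm{fa}(k)$.*

*In particular, $F$ is constant only if $S_0=\emptyset$.*

*Proof.* Only the terms of $i$ and of its children involve $x_i$. If $\partial_i\ell_i\equiv0$, then for each $x_{-i}$ the densities $p_i^h$ are proportional as functions of $x_i$. They are then equal, so $i\notin S$. This proves (a).

In (b), every other term that involves $x_i$ belongs to a node preceding $k$, so it does not involve $x_k$. Part (c) follows from (a) and (b). For the final claim, apply (a) to the last node of $S_0$. ∎

**Lemma 2.** *Let $j$ be a non-quadratic shifted node whose noise scores are admissible or rational. Then $j$ is transparent.*

*Proof.* Drop the subscript $j$ from $f$ and $\psi$, and write $t=x_j$ and $z=x_{-j}$. Suppose that $\partial_i\partial_j\ell_j\equiv0$ for some parent $i$. Then $\partial_if^h(z)\,(\psi^h)'(t-f^h(z))$ does not depend on $h$.

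Choose $h_0$ such that the open set $O=\{\partial_if^{h_0}\ne0\}$ is nonempty, and fix any $h$. On $O$, put $c=f^{h_0}-f^h$ and $\kappa=\partial_if^h/\partial_if^{h_0}$. Let $b=(\psi^h)'$. Then
$$(\psi^{h_0})'(u)=\kappa(z)\,b(u+c(z))\qquad(u\in\mathbb R,\ z\in O). \tag{7}$$
No density on $\mathbb R$ has a constant score. Hence $b\not\equiv0$, and $\kappa$ has no zeros.

Fix $z\in O$. We claim that $\psi^{h_0}(t-f^{h_0}(z))-\psi^h(t-f^h(z))$ is affine in $t$. If $\kappa(z)=1$, it is constant by (7).

Otherwise $\partial_ic(z)\ne0$, so $c$ takes all values near $c(z)$. By (7), for every small $|v|$ there is a $\theta(v)\ne0$ with $b(u+v)=\theta(v)b(u)$ for all $u$. The zero set of $b$ is thus invariant under small translations, so it is empty. The continuous function $\log|b|$ has increments independent of $u$, so $b(u)=b_0e^{\alpha u}$. If $\alpha\ne0$, then $\psi^h$ is neither onto $\mathbb R$ nor rational. Hence $\alpha=0$, and both $\psi^h$ and $\psi^{h_0}$ are affine.

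The claim holds for all $h$ and all $z\in O$. So $j$ is quadratic, a contradiction. ∎

**Parts (i) and (ii).** We have $\partial_j\log\gamma_h=\partial_jL^h-\sum_{h'}\gamma_{h'}\partial_jL^{h'}$ and $L^1=0$. Thus $\Gamma_j(x)=0$ exactly when $\partial_jL(x)=0$. Since $\Gamma_j$ is continuous and nonnegative and $Q$ has full support,
$$\mathbb E_Q\Gamma_j>0\iff\partial_jL\not\equiv0 .$$
A node that is tame in $[d]$ has no shifted child, by Proposition 1(b). Part (i) now follows from Lemma 1(a). Part (ii) follows from Lemma 1(b) and Lemma 2.

**Part (iii).** Let $D$ consist of the quadratic shifted nodes and their descendants. This set is closed under taking descendants, and every node of $S\cup D$ is regular. We show that each iteration is well defined and preserves the following properties, which hold at the start.

- **(I1)** $\widehat S\subseteq S$, the densities $\hat p_k^h$ found so far are correct, and $R=\sum_{k\in S\setminus\widehat S}\ell_k$.
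- **(I2)** $S\cap T=S\setminus\widehat S$.
- **(I3)** $\mathrm{pa}(k)\subseteq T$ for every $k\in(S\cup D)\cap T$.

Put $S_0=S\setminus\widehat S$. This set is nonempty inside the loop, because $R\not\equiv0$.

*Step 1.* Suppose that no node is tame in $T$. If $D\cap T$ were nonempty, its last node would have all its parents in $T$, by (I3), and no descendant in $T$. It would then be tame by Proposition 1(a). So $D\cap T=\emptyset$.

By (I2) and Lemma 2, every node of $S_0$ is then transparent. By Lemma 1(c), the new $T$ is $\bigcup_{k\in S_0}\mathrm{fa}(k)$. This is a subset of the old $T$, and it satisfies (I2) and (I3). The last node of $S_0$ is also last in the new $T$, so it is tame there. Hence step 2 always finds a node $j$.

*Step 2.* By (I3) and Proposition 1(b),
$$j\text{ has no child in }(S\cup D)\cap T. \tag{8}$$
Lemma 1(a) now shows that $\partial_jR\not\equiv0$ exactly when $j\in S_0$, and that $\partial_jR=\partial_j\ell_j$ in that case.

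*Steps 3–5.* Here $j\in S_0$, and the condition in step 4 holds exactly when $j$ is quadratic. If $j$ is not quadratic, then $U=\mathrm{pa}(j)$ by Lemma 2.

If $j$ is quadratic, then $U=T\setminus\{j\}$ contains $\mathrm{pa}(j)$ by (I3). Suppose that $T$ contains a descendant of $j$. A directed path from $j$ to that descendant lies in $D$. Applying (I3) backwards along the path shows that the path lies in $T$, which contradicts (8).

In both cases $U$ contains the parents of $j$ and none of its descendants. By the local Markov property, $p_j^h$ is a conditional density of $X_j$ given $X_U$. By full support it is the only continuous one. So $\hat p_j^h=p_j^h$, and (I1) is preserved.

*Step 6.* The node $j$ was added to $\widehat S$ exactly when it is shifted, so (I2) holds after its removal. Property (I3) is preserved by (8).

Each iteration removes a node from $T$, so there are at most $d$ iterations. At the end $R\equiv0$, and Lemma 1 gives $\widehat S=S$. The output depends only on $P^1,\dots,P^H$, which proves the statement about two models.

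**Part (iv).** Repeat the argument with $D=\emptyset$. Transparency is now a hypothesis, so Lemma 1(c) applies in step 1, and step 3 always gives $U=\mathrm{pa}(j)$. ∎

### A.3 Proof of Theorem 2

The proof reduces to a two-term version of the mixed-derivative identity behind [18]. Step 1 of the next lemma is a classical fact about separately rational functions (compare [19]). We include its short proof.

**Lemma 3.** *Let $\psi_1,\psi_2,\chi_1,\chi_2$ be nonzero real rational functions that vanish at infinity and have no real poles. Let $f_1,f_2,g_1,g_2\in C^2(\mathbb R)$. Suppose that on $\mathbb R^2$*
$$\begin{aligned}M(x,y)&:=f_1'(x)\,\psi_1'(y-f_1(x))-f_2'(x)\,\psi_2'(y-f_2(x))\\&\phantom{:}=g_1'(y)\,\chi_1'(x-g_1(y))-g_2'(y)\,\chi_2'(x-g_2(y)).\end{aligned} \tag{9}$$
*If $f_1''(x_0)\ne0$, then $\psi_1(\cdot-f_1(x_0))=\psi_2(\cdot-f_2(x_0))$.*

*Proof. Step 1: $M$ is rational.* For each real $x$, the function $M(x,\cdot)$ is a ratio of polynomials of degree at most $n$, where $n$ does not depend on $x$. For each real $y$, the function $M(\cdot,y)$ belongs to the field $\mathbb R(x)$ and has no real poles. Consider the vectors
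$$\big(1,y,\dots,y^n,\ M(\cdot,y),\,yM(\cdot,y),\dots,y^nM(\cdot,y)\big)\in\mathbb R(x)^{2n+2},\qquad y\in\mathbb R .$$
The determinant of any $2n+2$ of them vanishes at every real $x$, so they span a proper subspace. A nonzero annihilating vector, with denominators cleared, gives real polynomials $A$ and $B\ne0$ with $A=MB$ on $\mathbb R^2$. Since $M$ is continuous, we may cancel common factors.

Then $A$ and $B$ have only finitely many common zeros in $\mathbb C^2$. So for all but finitely many real $x$, the poles of $M(x,\cdot)$ are exactly the roots of $B(x,\cdot)$. The same holds with the variables exchanged.

*Step 2: the curve $\{B=0\}\subset\mathbb C^2$ is a union of lines.* Let $Z$ be an irreducible component that is not a line parallel to an axis. For all but finitely many real $x$, it contains a point $(x,y)$ where $y$ is a pole of $M(x,\cdot)$. By the first line of (9), $\operatorname{Im}y$ is the imaginary part of a pole of $\psi_1$ or $\psi_2$. Hence there is a real $a\ne0$ such that infinitely many points of $Z$ have $x$ real and $\operatorname{Im}y=a$.

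These points are fixed by the map $\sigma(x,y)=(\bar x,\bar y+2\mathrm ia)$. The image $\sigma(Z)$ is an irreducible algebraic curve that meets $Z$ in infinitely many points, so $\sigma(Z)=Z$. In the same way, the second line of (9) gives $\tau(Z)=Z$, where $\tau(x,y)=(\bar x+2\mathrm ib,\bar y)$ for some real $b\ne0$.

Therefore $Z$ is invariant under the nonzero translation $\sigma\tau(x,y)=(x-2\mathrm ib,\,y+2\mathrm ia)$. It contains infinitely many points of a line, so it is that line.

*Step 3: conclusion.* Suppose the lemma fails at $x_0$. Then there is an open interval $I$ on which $f_1'$ and $f_1''$ have no zeros and $\psi_1(\cdot-f_1(x))\ne\psi_2(\cdot-f_2(x))$. A strictly convex or strictly concave function agrees with an affine function at no more than two points. Taking real parts, Step 2 therefore gives:
$$\text{for each }\zeta\in\mathbb C,\ f_1(x)+\zeta\text{ is a pole of }M(x,\cdot)\text{ for only finitely many }x\in I. \tag{10}$$

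Let $\zeta$ be a pole of $\psi_1$. One exists because $\psi_1$ is nonzero and vanishes at infinity. By (10), for all but finitely many $x\in I$, the pole of the first term of $M$ at $f_1(x)+\zeta$ is cancelled by the second term. For these $x$, the number $f_1(x)-f_2(x)+\zeta$ is a pole of $\psi_2$. So the continuous function $f_1-f_2$ takes finitely many values on $I$, and it equals a constant $c$ there.

For $x\in I$ we obtain
$$M(x,y)=f_1'(x)\,\rho'(y-f_1(x)),\qquad\rho=\psi_1-\psi_2(\cdot+c).$$
The rational function $\rho$ is nonzero and vanishes at infinity, so it has a pole. This contradicts (10). ∎

**Proof of Theorem 2.** Mark the objects of the second model with a tilde. We prove the following statement by induction on $|\tilde S_0|$. If $S_0\subseteq S$ and $\tilde S_0\subseteq\tilde S$ satisfy
$$F:=\sum_{k\in S_0}\ell_k=\sum_{k\in\tilde S_0}\tilde\ell_k+\text{constant},$$
then $S_0=\tilde S_0$ and $\ell_k-\tilde\ell_k$ is constant for each $k\in S_0$.

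If $\tilde S_0=\emptyset$, this follows from Lemma 1. Otherwise let $j$ be the last node of $\tilde S_0$ in $\tilde G$. By Lemma 1(a), $\partial_jF=\partial_j\tilde\ell_j\not\equiv0$.

Suppose that $j$ has a child in $S_0$ in the graph $G$, and let $k$ be the last such child. Lemma 1(b) gives
$$\partial_k\partial_j\ell_k=\partial_k\partial_j\tilde\ell_j. \tag{11}$$
Choose $h$ such that the open set $\{\partial_j^2f_k^h\ne0\}$ is nonempty. Since $k$ is not quadratic, this set contains a point $x^*$ such that, for some $h'$,
$$\psi_k^h(\cdot-f_k^h(x^*))\ne\psi_k^{h'}(\cdot-f_k^{h'}(x^*)).$$
Subtract component $h'$ of (11) from component $h$, and fix all coordinates except $x=x_j$ and $y=x_k$ at their values in $x^*$. After a change of sign, the result is an identity of the form (9). It contradicts Lemma 3.

Hence $j$ has no child in $S_0$. By Lemma 1(a), $j\in S_0$ and $\partial_j\ell_j=\partial_j\tilde\ell_j$. So $\ell_j-\tilde\ell_j$ is a function of $z=x_{-j}$ alone. The scores vanish at infinity, so for any $z$ and $z'$ the mean value theorem gives
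$$\ell_j(t,z)-\ell_j(t,z')\to0\quad\text{as }t=x_j\to\infty .$$
The same is true of $\tilde\ell_j$. Thus $\ell_j-\tilde\ell_j$ is constant. Removing $j$ from both sets completes the induction.

By (1), equality of the gradients allows us to take $S_0=S$ and $\tilde S_0=\tilde S$. So $S=\tilde S$, and $\nabla\ell_j=\nabla\tilde\ell_j$ for every $j\in S$. By Lemma 2, the parent set of $j$ in both models is $\{i\ne j:\partial_i\partial_j\ell_j\not\equiv0\}$. ∎
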